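\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hU}{\widehat{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\pad}{pad}
\DeclareMathOperator{\herdisc}{herdisc}

\allowdisplaybreaks

\title{Differentially Private All-Pairs Distances with Error $n^{1/4+o(1)}$\\
for Polynomially Bounded Positive Integer Weights}
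\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the release of all-pairs shortest path distances under differential privacy (DP), in an undirected $n$-vertex graph with public topology and private edge weights. For constant $\eps$, the best known $(\eps,\delta)$-DP algorithm has additive error $\tilde O(n^{1/3})$, and the best known lower bound is $\tilde\Omega(n^{1/4})$. We close this gap, up to a factor $n^{o(1)}$, when the weights are positive integers bounded by a polynomial in $n$. For such weights, every graph and every constant $\eps$, we give an $(\eps,\delta)$-DP algorithm with error $n^{1/4+o(1)}\sqrt{\log(2/\delta)}$. In the same setting we give an $\eps$-DP algorithm with error $n^{1/3+o(1)}$, where the previous bound was $\tilde O(\sqrt n)$.

The main step is a compression theorem for pairs of vertices whose nearly shortest paths cover few vertices. Our algorithms are not computationally efficient, and they do not cover arbitrary real weights.
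\end{abstract}

\section{Introduction}

A road map is public, but the number of travelers on each road is not. Sealfon~\cite{Sealfon16} modeled this situation by a public undirected graph $G=(V,E)$ on $n$ vertices with a private weight vector $w$. Two weight vectors are \emph{neighbors} if they are within $\ell_1$-distance $1$. In the \emph{all-pairs shortest path distances (APSD)} problem, a differentially private~\cite{DMNS06} algorithm must estimate $\dist_w(a,b)$ for all $a,b\in V$. Its output is \emph{$\alpha$-accurate} if every estimate is within $\alpha$ of the truth.

Take $\eps$ to be a constant. Adding noise to each edge gives error $\tilde O(n)$~\cite{Sealfon16}. Ghazi, Kumar, Manurangsi and Nelson~\cite{GKMN22} obtained error $\tilde O(\sqrt n)$ under $(\eps,\delta)$-DP, as did~\cite{CNX22,FLL22}. They also proved a lower bound of $\Omega(n^{1/6})$ by encoding linear queries as unique shortest paths, observed that no such encoding can give more than $\tilde O(n^{1/4})$, and asked for the true answer. Bodwin et al.~\cite{BDG24} raised the lower bound to $\tilde\Omega(n^{1/4})$, and the upper bound has recently dropped to $\tilde O(n^{1/3})$~\cite{FLZ26,TE26}.

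The exponent $1/4$ is correct when the shortest paths are public~\cite{DGUW23,BDG24}. In APSD, however, a distance is a minimum over exponentially many paths, and the private weights decide which path wins. This leaves the following question.
\begin{quote}
{\sl On general graphs, are distances harder to release than sums along known shortest paths?}
\end{quote}

\subsection{Our Results}

We show that, in the worst case and up to a factor $n^{o(1)}$, they are not harder under $(\eps,\delta)$-DP when the weights are positive integers of polynomial size. Fix constants $c_0\in\mathbb N$ and $\zeta\in(0,1)$, and let
\[
\cW=\{1,2,\dots,n^{c_0}\}^E .
\]
The algorithms below take inputs in $\cW$, and privacy refers to neighbors in $\cW$. We assume without loss of generality that $G$ is connected. ``W.h.p.'' means with probability $1-O(1/n)$.

\begin{theorem}\label{thm:apx}
Let $2^{-(\log n)^{1-\zeta}}\le\eps\le1$ and $\delta\in(0,1)$. For every undirected graph, there is an $(\eps,\delta)$-DP algorithm for APSD with weights in $\cW$ that is $n^{1/4+o(1)}\sqrt{\log(2/\delta)}$-accurate w.h.p.
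\end{theorem}

\begin{theorem}\label{thm:pure}
Let $2^{-(\log n)^{1-\zeta}}\le\eps\le1$. For every undirected graph, there is an $\eps$-DP algorithm for APSD with weights in $\cW$ that is $n^{1/3+o(1)}$-accurate w.h.p.
\end{theorem}

The $o(1)$ terms are $O(\log\log\log n/\log\log n)$. The previous exponents were $1/3$ and $1/2$, respectively~\cite{FLZ26,TE26}, and to our knowledge nothing better was known for integer weights. Those algorithms run in polynomial time and accept all nonnegative real weights. Ours use exhaustive search.

Both theorems extend to weights that are positive multiples of $2^{-b}$ and at most $n^{c_0}$, provided that $b\le(\log n)^{1-\zeta}$. Neighbors may then differ on many edges. Indeed, multiply the weights by $2^b$, run the algorithm with parameters $\eps2^{-b}$, $\delta2^{-b}/3$, $c_0+1$ and $\zeta/2$, and apply group privacy.

The known lower bound needs only weights of the kind that we allow. Hence the exponent in Theorem~\ref{thm:apx} is optimal for $c_0\ge2$. We verify this in Section~\ref{sec:lb}.

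\begin{theorem}[after~\cite{BDG24,TE26}]\label{thm:lb}
For sufficiently small constants $\eps,\delta>0$, there are $n$-vertex graphs on which every $(\eps,\delta)$-DP algorithm for APSD with weights in $\{1,\dots,n^2\}$ that is $\alpha$-accurate with probability $2/3$ has $\alpha=\tilde\Omega(n^{1/4})$.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Hubs and Corridors.}
As in~\cite{GKMN22,CNX22,FLL22}, we sample $s$ vertices as hubs. We release the distances from the hubs to all vertices with error about $\sqrt s$. The \emph{corridor} of a pair consists of the vertices on its nearly shortest walks. A corridor with many more than $n/s$ vertices contains a hub, and the hub supplies the distance. It remains to handle corridors with $m\approx n/s$ vertices. Noise on the edges gives error $m$ for these, and balancing yields $n^{1/3}$. We achieve error about $\sqrt m$, which yields $n^{1/4}$.

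\paragraph{From Compression to Privacy.}
Suppose that $w$ is random and within $\ell_1$-distance $R$ of a known vector. An integer vector of this kind has $O(R\log n)$ bits of entropy. We show that a private algorithm exists if the distances can be approximated from only $\eps R/\operatorname{polylog}(n)$ bits of information. The task is thus to save a factor $\operatorname{polylog}(n)/\eps$ in information while keeping the error near $\sqrt m$.

\paragraph{Correlation Pays for Compression.}
If the weights were independent with bounded ranges, each distance would be concentrated within about $\sqrt m$, and no information would be needed. For a general law, we decompose $G$ into nested blocks and keep a summary of each block. We then compress all summaries, from the smallest blocks to the largest, and repeat this for many rounds. In a round, a block adds information to the summaries of its sub-blocks only to undo correlation between them. The amount added is at most $C$ times the decrease in that correlation during the round. On the other hand, the correlation that remains is essentially at most the total amount added. Together these inequalities make the correlation shrink by a factor $1-1/(C+1)$ per round.

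\paragraph{Keeping $C$ Small.}
Each round costs some accuracy, so we need $C\ll\log n$. This forbids a union bound over all pairs of vertices at every level of the decomposition. We instead reroute paths through a few random vertices of the corridor. A subpath with a large corridor can be rerouted through one of them, and a subpath with a small corridor is already known with enough precision.

\subsection{Related Work}

Fan, Liu and Zou~\cite{FLZ26} released the distances among $s$ terminals with error $s^{1/2+o(1)}$, up to logarithmic factors. They deduced error $n^{1/3+o(1)}$ on general graphs, a bound that they report was also found by Deng, and $n^{1/4+o(1)}$ on planar graphs. Tofighi Mohammadi and Ebrahimi~\cite{TE26} reduced the overheads to polylogarithmic factors and obtained $\tilde O(\sqrt n)$ under $\eps$-DP. Both papers route pairs through nearly shortest detours, as we do. On general graphs, both estimate the short segments of a path by edge noise, which is the step that we replace.

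Section~\ref{sec:conc} builds on Austin's decrement argument for dual total correlation~\cite{Austin18,Austin20}; see also Eldan~\cite{Eldan20}. It also uses the duality between entropy subadditivity and Brascamp--Lieb inequalities~\cite{CC09}, and adapts the entropy proof of Talagrand's convex distance inequality due to Boucheron, Lugosi and Massart~\cite{BLM09}. Packing arguments for $\eps$-DP go back to Hardt and Talwar~\cite{HT10}. Our passage from covers to algorithms uses boosting for queries~\cite{DRV10}, and Lemma~\ref{lem:source} uses a multiplicative weights potential as in~\cite{HR10}.

\section{Background}

Throughout, $n$ is sufficiently large in terms of $c_0$ and $\zeta$, and implicit constants may depend on both. We write $\log$ for the binary logarithm and measure entropy in nats. Let $\Ball(w,R)=\{w'\in\cW:\|w'-w\|_1\le R\}$. For $S\subseteq V$, let $d_S$ be the distance under $w$ in the induced subgraph $G[S]$. Connectivity is public, and we ignore pairs with $d_S=\infty$.

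\subsection{Privacy}

An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal M(w)\in\cE]\le e^\eps\Pr[\mathcal M(w')\in\cE]+\delta$ for all neighbors $w,w'$ and all events $\cE$. It is \emph{$\eps$-DP} if this holds with $\delta=0$. A function has \emph{sensitivity one} if it changes by at most $1$ between neighbors. Every distance has sensitivity one.

We use the following standard facts~\cite{DR14}. The Laplace mechanism is $\eps$-DP and, with probability $1-\beta$, estimates a sensitivity-one function to within $O(\log(1/\beta)/\eps)$. The exponential mechanism~\cite{MT07} is $\eps$-DP and, with probability $1-\beta$, selects from $r$ sensitivity-one scores one that is within $O(\log(r/\beta)/\eps)$ of the minimum. An adaptive sequence of $r$ algorithms, each $\eps'$-DP, is $r\eps'$-DP. For $\eps\le1$ it is also $(\eps,\delta)$-DP if $\eps'\le\eps/(2\sqrt{2r\ln(2/\delta)})$.

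\subsection{Metric Spaces}

\begin{theorem}[\cite{Mat96}]\label{thm:mat}
Let $k\le\log n$ be a positive integer and $|S|\le n$. There is a distribution on lists of $O(kn^{1/k}\log n)$ nonempty subsets of $S$ such that, for every metric $d$ on $S$, the following holds with probability $1-n^{-10}$. For all $a,b\in S$, some listed set $A$ has $|d(a,A)-d(b,A)|\ge d(a,b)/(2k)$.
\end{theorem}

\begin{theorem}[\cite{CKR04,FRT04,MN07}]\label{thm:ckr}
For every $\Delta>0$, a finite pseudometric space has a random partition into cells of diameter at most $\Delta$ with the following property. For every point $z$ and $0<r\le\Delta/8$, the ball of radius $r$ around $z$ meets two cells with probability at most $16\chi r/\Delta$. Here $e^\chi$ is the ratio of the sizes of the balls of radii $\Delta$ and $\Delta/8$ around $z$.
\end{theorem}

\subsection{Total Correlation}

The random variables in our information arguments take finitely many values. The \emph{total correlation} of a tuple $X=(X_g)_g$ is $\TC(X)=\sum_gH(X_g)-H(X)\ge0$. We define $\TC(X\mid Y)$ by conditioning each entropy on $Y$. Suppose that each $Y_g$ is generated from $X_g$ with independent randomness, and let $Y=(Y_g)_g$. Then
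\begin{equation}\label{eq:tc}
I(X;Y)=\sum_gI(X_g;Y_g)-\TC(Y)
\qquad\text{and}\qquad
\TC(X\mid Y)\le\TC(X)-\TC(Y).
\end{equation}
The identity holds because $H(Y\mid X)=\sum_gH(Y_g\mid X_g)$. The inequality follows from the identity and $H(X_g\mid Y)\le H(X_g\mid Y_g)$.

We write $\|f\|_{\psi_2}=\inf\{t>0:\E e^{f^2/t^2}\le2\}$ for the subgaussian norm, and $\Ent(F)=\E[F\ln F]-\E F\ln\E F$.

\section{Algorithm}

\subsection{From Small Covers to Privacy}

The following lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
Let $F:\cW\to\{0,\dots,n^{c_0+1}\}^r$, with $r\le n^2$, have coordinates of sensitivity one. Let $\cD\subseteq\cW$ be public, $\eps\in(0,1]$ and $\alpha,b\ge1$. Suppose that, for all $w\in\cD$ and $R\ge1$, the set $F(\cD\cap\Ball(w,R))$ can be covered by $\exp(\eps R/\log^6n+b)$ sets of $\ell_\infty$-diameter at most $\alpha$. Then there is an $\eps$-DP algorithm on $\cW$ that, for each input $w\in\cD$, estimates $F(w)$ with $\ell_\infty$-error $(\alpha+b/\eps)\log^{O(1)}n$ with probability $1-n^{-10}$.
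\end{lemma}

\subsection{Distances from a Set}

\begin{lemma}\label{lem:source}
Let $A$ be a nonempty set of vertices in a connected subgraph of $G$, and let $\eps\in(0,1]$. There is an $\eps$-DP algorithm on $\cW$ that estimates all distances from $A$ in this subgraph with error $\log^{O(1)}n/\eps$, with probability $1-n^{-10}$.
\end{lemma}

\begin{proof}
Fix $w$ and $R\ge1$, and let $\alpha=\log^9n/\eps$. For each $w'\in\Ball(w,R)$ we describe $\dist_{w'}(A,\cdot)$ to within $\alpha$ using $O((R/\alpha+1)\log^2n)$ bits. Lemma~\ref{lem:cover} then applies with $\cD=\cW$.

Let $x=(w'-w)_+$, and initialize $y_e=n^{-2}$ on every edge. While some pair has $\dist_{w+2y}(a,b)<\dist_{w'}(a,b)-\alpha$, record the pair and double $y$ along the lexicographically first shortest $a$--$b$ path $P$ under $w+2y$. Before the doubling, $x(P)>2y(P)+\alpha$. Hence the potential $\sum_e(x_e\ln(x_e/y_e)-x_e+y_e)$ drops by $x(P)\ln2-y(P)\ge(y(P)+\alpha)/3$. The potential is nonnegative and starts at $O(R\log n)$. So we record $O(R\log n/\alpha)$ pairs, which determine $y$, and at the end $\|y\|_1=O(R\log n)$.

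Take a shortest path forest from $A$ under $w'$, and give edge $e$ the cost $2y_e+|w_e-w'_e|$. Process the non-root vertices from the leaves upward. Mark a vertex if its parent edge, together with some downward path from it through unmarked vertices, costs more than $\alpha$. These witnessing paths are edge-disjoint, so there are $O(R\log n/\alpha)$ marks. Also mark the roots. Every vertex now has a marked ancestor, possibly itself, within cost $\alpha$. Record each marked non-root vertex $u$ together with $\dist_{w'}(A,u)$. Then
\[
\min_{u\text{ marked}}\ \dist_{w'}(A,u)+\dist_{w+2y}(u,v)
\]
is at least $\dist_{w'}(A,v)-\alpha$, because the loop has ended. It is at most $\dist_{w'}(A,v)+\alpha$, by the choice of the marks.
\end{proof}

\subsection{A Private Hierarchy of Clusters}\label{sec:hier}

We use the parameters
\[
\eta=\frac1{\log\log n},\qquad q=\frac12+\eta,\qquad k=\lceil\eta^{-2}\rceil,\qquad p=\Big\lceil\frac\zeta4\log\log n\Big\rceil,\qquad B=2^p .
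\]

Given $S\subseteq V$, sample the sets of Theorem~\ref{thm:mat} in each component of $G[S]$, and release the distances from them by Lemma~\ref{lem:source}. Let $\rho_S(a,b)$ be the largest absolute difference between the released values at $a$ and $b$, or $\infty$ if $a,b$ lie in different components. This is a pseudometric. With a total privacy budget of $\eps/(3\log n)$, we obtain with probability $1-n^{-5}$ that
\begin{equation}\label{eq:fit}
d_S/(2k)-\tau\ \le\ \rho_S\ \le\ d_S+\tau,\qquad\text{where }\tau=n^{1/k}\log^{O(1)}n/\eps .
\end{equation}
Let $\Delta_j=B^j\tau^{1/\eta}$, and let $L$ be the least integer with $\Delta_{pL}\ge n^{c_0+1}$. Our assumption on $\eps$ gives $\Delta_0=n^{O(\eta)}$. Also $pL=O(\log n/\log\log n)$.

We build nested partitions of $V$ into \emph{clusters} at \emph{levels} $pL,\dots,0$. The only cluster at level $pL$ is $V$. A cluster at level $ph$ is called a \emph{block of stage $h$}. Equal sets at different levels count as different clusters. For each block $S$ of stage $h\ge1$, we release $\rho_S$. Then, for $j=ph-1,\dots,p(h-1)$, we choose a partition of $S$ into \emph{cells} of $\rho_S$-diameter at most $\Delta_j$. The clusters of level $j$ are the nonempty intersections of these cells with the clusters of level $j+1$. Blocks of one stage induce disjoint edge sets, and neighbors in $\cW$ differ on one edge. So the construction is $\eps/3$-DP.

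A weight vector \emph{fits} the hierarchy if~\eqref{eq:fit} holds for every block of positive stage. The input fits w.h.p. For a vector that fits, the cells chosen in $S$ at level $j$ have $d_S$-diameter at most $4k\Delta_j$.

A path may enter the same cluster many times. We account for this by giving more mass to vertices near cell boundaries. Let $\pad_j(z)$ be the $\rho_S$-distance from $z$ to the other cells of level $j$ in $S$, minus $\tau$, clipped to $[1,\Delta_j]$. Define
\[
\varphi_j(z)=\Big(\frac{\Delta_j}{\pad_j(z)}\Big)^{1/q-1}\ge1,\qquad \omega_j(z)=\prod_{0\le j'<j}\varphi_{j'}(z),\qquad \omega_j(A)=\sum_{z\in A}\omega_j(z).
\]

\begin{lemma}\label{lem:mass}
The partitions can be chosen from the released pseudometrics so that $\omega_{pL}(V)\le n^{1+o(1)}$ whenever the input fits.
\end{lemma}

\begin{proof}
Consider the random partition of Theorem~\ref{thm:ckr} at level $j$. For $\tau\le r\le\Delta_j/16$ we have $\Pr[\pad_j(z)\le r]\le32\chi r/\Delta_j$. Since $1/q-1\le1-2\eta$ and $\tau\le\Delta_j^{2\eta}$,
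\[
\E\varphi_j(z)\le16+32\chi\int_1^\infty u^{-1-2\eta}\,du+\Delta_j^{1-2\eta}\cdot\frac{32\chi\tau}{\Delta_j}\le64\eta^{-2}e^{\eta\chi}.
\]
Let $v_j(z)$ be the size of the ball of radius $\Delta_j/8$ around $z$ in the pseudometric used at level $j$, and let $v_{pL}(z)=n$. The ball of radius $\Delta_j$ in that pseudometric has size at most $v_{j+1}(z)$. When the two levels use different pseudometrics, this follows from~\eqref{eq:fit} and $4k\Delta_j+\tau\le\Delta_{j+1}/8$. Hence $e^\chi\le v_{j+1}(z)/v_j(z)$.

Now choose each partition to minimize $\sum_zv_j(z)^\eta\prod_{j\le j'<pL}\varphi_{j'}(z)$ over its block. The sum over all of $V$ is $n^{1+\eta}$ for $j=pL$, and it grows by a factor of at most $64\eta^{-2}$ per level. Thus $\omega_{pL}(V)\le(64\eta^{-2})^{pL}n^{1+\eta}$.
\end{proof}

\subsection{Combining Hubs with Compression}

For $a,b\in S$, the \emph{corridor} with slack $\theta$ is
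\[
\cC_S(a,b;\theta)=\{z\in S:\ d_S(a,z)+d_S(z,b)\le d_S(a,b)+\theta\}.
\]
A \emph{label} is a power of two in $[1,n^2]$. Put
\[
M=B^p,\qquad N=M^{\lceil3/\eta\rceil},\qquad \Lambda=(\log\log n)^{4p},\qquad \kappa_h=8k(1+2/L)^h\le60k\quad(0\le h\le L).
\]
Note that $M$ exceeds every fixed power of $\log n$. The target accuracy in round $i$, at stage $h$ and for label $m$, is
\[
\alpha_{i,h}(m)=16k\Delta_0N\cdot M^i\Lambda^h\cdot m^{q+\eta}.
\]

\begin{definition}
A pair $a,b$ in a block $S$ of stage $h$ is \emph{$(i,m)$-narrow in $S$} if $d_S(a,b)\le8k\Delta_{ph}$ and
\[
\omega_{ph}\big(\cC_S(a,b;\theta)\big)\le m\qquad\text{for }\theta=\min\{M\alpha_{i,h}(m),\ \kappa_hd_S(a,b)\}.
\]
A table $U(a,b,m)$, indexed by pairs in $S$ and labels, is \emph{$i$-correct for $S$} if $U(a,b,m)\ge d_S(a,b)$ for all entries, and $U(a,b,m)\le d_S(a,b)+\alpha_{i,h}(m)$ whenever $a,b$ is $(i,m)$-narrow in $S$.
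\end{definition}

Our main technical result is the following. It is proved in Section~\ref{sec:comp}.

\begin{theorem}[Compression]\label{thm:comp}
Fix a hierarchy, $w^0\in\cW$, $R\ge1$ and an integer $1\le i\le\log n$. Let $w$ be a random vector in $\Ball(w^0,R)$ that always fits the hierarchy. Then there is a random variable $Z$ with
\[
I(Z;w)=O\Big(B^2\big(e^{-i/(4B^2)}R\log n+1\big)\Big)
\]
that determines a table which is $i$-correct for $V$ with probability at least $1/2$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:apx} and~\ref{thm:pure}]
Let $s=\lceil\sqrt n\rceil$ for Theorem~\ref{thm:apx} and $s=\lceil n^{1/3}\rceil$ for Theorem~\ref{thm:pure}. The algorithm has three steps.
\begin{enumerate}
\item Build the hierarchy of Section~\ref{sec:hier}.
\item Sample $s$ hubs independently, with probabilities proportional to $\omega_{pL}$. Release the distances from each hub by Lemma~\ref{lem:source}, with total budget $(\eps/3,\delta)$ or $(\eps/3,0)$, respectively. By composition, w.h.p.\ the error is at most
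\[
\alpha_{\rm hub}=\sqrt{s\log(2/\delta)}\cdot\log^{O(1)}n/\eps\qquad\text{or}\qquad\alpha_{\rm hub}=s\cdot\log^{O(1)}n/\eps .
\]
\item Let $m$ be the least power of two that is at least $20\,\omega_{pL}(V)\ln n/s$. Let $i=\lceil4B^2\ln(\log^9n/\eps)\rceil$ and $\theta=M\alpha_{i,L}(m)$. Let $\cD$ consist of the vectors in $\cW$ that fit the hierarchy, agree with the released hub distances to within $\alpha_{\rm hub}$, and have a hub in every corridor $\cC_V(a,b;\theta)$ of $\omega_{pL}$-mass greater than $m$. Run the algorithm of Lemma~\ref{lem:cover} with budget $\eps/3$, the set $\cD$, and $F$ equal to the vector of all distances.
\end{enumerate}
The set $\cD$ depends only on the outputs of the first two steps, so privacy follows from composition.

A fixed set of mass greater than $m$ misses all hubs with probability at most $n^{-20}$. Hence the input lies in $\cD$ w.h.p., and we assume that it does. By Lemma~\ref{lem:mass}, $m=n^{1+o(1)}/s$, so $m$ is a label. We have $i=O((\log n)^{1-\zeta/2})$ and $\log M=O((\log\log n)^2)$, so $M^{i+1}=n^{o(1)}$. Also $\Lambda^L=n^{O(\log\log\log n/\log\log n)}$. Therefore $\theta=(n/s)^{1/2}\,n^{o(1)}$.

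It remains to verify the covering hypothesis. Let $\alpha^*=\theta+2\alpha_{\rm hub}$. Under any $w\in\cD$, each pair is $(i,m)$-narrow in $V$ or has a hub in $\cC_V(a,b;\theta)$. Given an $i$-correct table $U$, take the minimum of $U(a,b,m)$ and the released lengths of the routes from $a$ to $b$ through a hub. This estimate is within $\alpha^*$ of $\dist_w(a,b)$.

Let $\mathcal X$ be a maximal subset of $\cD\cap\Ball(w^0,R)$ whose images under $F$ are pairwise more than $2\alpha^*$ apart in $\ell_\infty$. Apply Theorem~\ref{thm:comp} to a uniformly random $w\in\mathcal X$. We can identify $w$ from $Z$ with probability at least $1/2$, so Fano's inequality gives
\[
\ln|\mathcal X|\le2I(Z;w)+2\le\frac{\eps R}{3\log^6n}+\log n .
\]
By maximality, $|\mathcal X|$ sets of diameter $4\alpha^*$ cover $F(\cD\cap\Ball(w^0,R))$. Lemma~\ref{lem:cover}, with $\alpha=4\alpha^*$ and $b=\log n$, gives error $(\sqrt{n/s}+\alpha_{\rm hub})\,n^{o(1)}$. Since $1/\eps=n^{o(1)}$, both theorems follow.
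\end{proof}

\section{Concentration from Small Total Correlation}\label{sec:conc}

This section does not involve graphs. We show that nested minima of sums become concentrated after we reveal an amount of information proportional to the total correlation of their inputs. For a nonnegative vector $b$, write
\[
\|b\|_B^2=\sum_cb_c^2+\frac1B\Big(\sum_cb_c\Big)^2 .
\]

\begin{definition}
Consider a rooted tree of height $p$ with a random variable $X_g$ at each leaf $g$. A \emph{basic term of scale $\sigma$} is a function of a single $X_g$ with values in an interval of length $\sigma$. A \emph{gate of scale $\sigma$} at an internal node is a minimum of finitely many \emph{expressions}. An expression is a sum of a constant, of basic terms below the node, and of gates at children of the node. Each expression must satisfy $\|b\|_B\le\sigma$, where $b_c$ is the total scale of its summands at or below the child $c$. The \emph{fan-in} of a gate is the number of distinct gates that occur as summands in its expressions.
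\end{definition}

\begin{lemma}\label{lem:gates}
Consider a finite system of gates of fan-in at most $K$, where $K\ge2$. There is a random variable $Y$ with $I(Y;X)\le3\cdot2^pB\cdot\TC(X)$ such that every gate $f$ of scale $\sigma$ at the root has an estimate $\hat f$, determined by $Y$, with
\[
\|f-\hat f\|_{\psi_2}\le(C\log K)^{p/2}\sigma .
\]
Here $C$ is an absolute constant.
\end{lemma}

We need two auxiliary lemmas. For a tuple $(X_c)_c$ and a set $A$ of indices, $X_A$ denotes the corresponding subtuple, and $\nu_A$ denotes the corresponding marginal of a law $\nu$.

\begin{lemma}\label{lem:sat}
For any real coefficients $a_A$, there is a random variable $Y$ with $\sum_Aa_AH(X_A\mid Y)\le\sum_Aa_AH(X_A)$ such that each conditional law $\mu$ of $X$ given $Y$ satisfies
\[
\sum_Aa_A\KL(\nu_A\,\|\,\mu_A)\le0\qquad\text{for all }\nu\ll\mu .
\]
\end{lemma}

\begin{proof}
Let $\Phi(\nu)=\sum_Aa_AH(\nu_A)$. Write the law of $X$ as a finite mixture that minimizes the average of $\Phi$ over the components. A minimizer exists by compactness and Carath\'eodory's theorem. Let $Y$ be the index of the component. Comparison with the trivial mixture gives the first claim.

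For small $t>0$, we can split a component as $\mu=t\nu+(1-t)\mu_t$. Minimality gives $t\Phi(\nu)+(1-t)\Phi(\mu_t)\ge\Phi(\mu)$. Differentiating at $t=0$ gives $\Phi(\nu)-\Phi(\mu)-\langle\nabla\Phi(\mu),\nu-\mu\rangle\ge0$, with the gradient taken on the support of $\mu$. The left side equals $-\sum_Aa_A\KL(\nu_A\|\mu_A)$.
\end{proof}

In the rest of this section, $A$ is a random set that contains each index independently with probability $1/B$, and $\bar A$ is its complement.

\begin{lemma}\label{lem:tal}
Suppose that $X=(X_c)_c$ satisfies
\begin{equation}\label{eq:block}
\Ent(F)\le2B\cdot\E_A\,\E\big[\Ent(F\mid X_{\bar A})\big]\qquad\text{for all positive functions }F\text{ of }X .
\end{equation}
Let $f$ be a minimum of finitely many functions $f'$, each of which has a vector $b\ge0$ with $\|b\|_B\le1$ and $|f'(x)-f'(y)|\le\sum_{c:x_c\ne y_c}b_c$. Then $\|f-\operatorname{median}(f)\|_{\psi_2}=O(1)$.
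\end{lemma}

\begin{proof}
For an event $\cE$ of positive probability, define
\[
D(x)=\max_{\beta}\Big(2\min_{y\in\cE}\sum_{c:x_c\ne y_c}\beta_c-\|\beta\|_B^2\Big),
\]
where $\beta$ ranges over the vectors with entries in $[0,1]$ and sum at most $B$. Note that $D=0$ on $\cE$. Let $\beta$ be optimal at $x$. Scaling $\beta$ down does not increase the objective, so $\|\beta\|_B^2\le D(x)$. If $x'$ differs from $x$ only in $A$, then $D(x)-D(x')\le2\beta(A)$.

Weighting the law of $A$ by $e^{\beta(A)}$ keeps the indices independent and raises their probabilities to at most $e/B$. The normalizing factor is at most $e^2$. Hence
\[
B\cdot\E_A\big[\beta(A)^2e^{\beta(A)}\big]\le e^4\|\beta\|_B^2\le e^4D(x).
\]
Let $D'$ be a conditionally independent copy of $D$ given $X_{\bar A}$. By Jensen's inequality and symmetry,
\[
\Ent(e^{tD}\mid X_{\bar A})\le\operatorname{Cov}(e^{tD},tD\mid X_{\bar A})\le t^2\,\E\big[e^{tD}(D-D')_+^2\,e^{|t|(D-D')}\mid X_{\bar A}\big].
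\]
So~\eqref{eq:block} gives $\Ent(e^{tD})\le C_1t^2\,\E[De^{tD}]$ for $|t|\le1/2$, where $C_1=8e^4$. For $\psi(t)=\ln\E e^{tD}$, this says that $\psi(t)/t-C_1\psi(t)$, extended continuously to $t=0$, is nonincreasing. Comparing its values at $\pm t_0$, where $t_0=1/(2C_1)$, gives
\begin{equation}\label{eq:tal}
\psi(t_0)\le-3\psi(-t_0)\le-3\ln\Pr[\cE].
\end{equation}

Now let $\cE=\{f\ge a+u\}$ with $u>0$, and suppose that $f(x)\le a$. Let $b$ be the vector of a function that attains the minimum at $x$. Every $y\in\cE$ has $\sum_{c:x_c\ne y_c}b_c\ge u$. Take $\beta_c=\min\{1,ub_c/2\}$, which is feasible since $u\le\sum_cb_c\le\sqrt B$. The coordinates with $ub_c/2>1$ have total $b$-mass at most $u/2$. So $D(x)\ge2\cdot u^2/4-u^2/4=u^2/4$. By~\eqref{eq:tal} and Markov's inequality,
\[
\Pr[f\le a]\cdot\Pr[f\ge a+u]^3\le e^{-t_0u^2/4}.
\]
Taking first $a$ and then $a+u$ to be the median bounds both tails.
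\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
We prove the information bound $(2^p-1)(2B+1)\TC(X)$ by induction on the height $p$, with $B$ fixed. There are no gates at height $0$. For each child $c$ of the root, let $X_c$ be the tuple of leaf variables below $c$. Let $T=\TC(X)$ be the total correlation of the leaves. Write $\TC_*$ for total correlation with respect to the coarser tuple $(X_c)_c$, so that $\TC_*(X)\le T$. We reveal information in three steps.

\emph{Step 1.} Apply Lemma~\ref{lem:sat} to $\sum_cH(X_c)-2H(X)$, obtaining $Y_0$. Then
\[
I(Y_0;X)+\TC_*(X\mid Y_0)\le T,
\]
and each conditional law $\mu$ satisfies $\sum_c\KL(\nu_c\|\mu_c)\le2\KL(\nu\|\mu)$. The variational formula $\ln\E_\mu e^F=\max_\nu(\E_\nu F-\KL(\nu\|\mu))$ turns this into
\begin{equation}\label{eq:bl}
\E_\mu\prod_cF_c(X_c)^{1/2}\le\prod_c(\E_\mu F_c)^{1/2}\qquad\text{for all positive }F_c .
\end{equation}

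\emph{Step 2.} Given $Y_0$, apply the induction hypothesis to each child with independent randomness, obtaining variables $Y_c$. The conditional total correlations inside the children sum to at most $\TC(X\mid Y_0)\le T+I(Y_0;X)\le2T$. So this step reveals information at most $2(2^{p-1}-1)(2B+1)T$. By~\eqref{eq:tc}, the conditional value of $\TC_*$ is still at most $T$.

\emph{Step 3.} Let $\Psi=H(X)-B\cdot\E_AH(X_A\mid X_{\bar A})$. We may view $A$ as one class of a uniformly random assignment of the children to $B$ classes. For any such assignment, $H(X)$ lies between the sum of $H(X_A\mid X_{\bar A})$ and the sum of $H(X_A)$ over the classes. Hence
\[
0\le\Psi\le B\cdot\E_AI(X_A;X_{\bar A})\le B\cdot\TC_*(X)
\]
under every law. Given everything revealed so far, apply Lemma~\ref{lem:sat} to $\Psi-H(X)/2$. This reveals information at most $2BT$. Each resulting conditional law $\mu$ satisfies
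\[
\KL(\nu\|\mu)\le2B\cdot\E_A\big[\KL(\nu\|\mu)-\KL(\nu_{\bar A}\|\mu_{\bar A})\big],
\]
which is~\eqref{eq:block}.

Let $Y$ consist of everything revealed. The three costs sum to $(2^p-1)(2B+1)T$, as required.

\emph{Accuracy.} Fix a gate $f$ of scale $\sigma$ at the root. Let $\lambda=(C\log K)^{(p-1)/2}$ and $u=\sqrt{\ln(2K)}$. Clip each child gate $f'$ that occurs in $f$, of scale $\sigma'$, to the interval $[\hat f'-u\lambda\sigma',\hat f'+u\lambda\sigma']$. Let $f^\circ$ be the resulting minimum, and let $\hat f$ be its median given $Y$. Given $Y$, Lemma~\ref{lem:tal} applies to $f^\circ/(2u\lambda\sigma)$. So $\|f^\circ-\hat f\|_{\psi_2}=O(u\lambda\sigma)$.

Suppose that $K_c$ gates at the child $c$ occur in $f$. Let $\xi_c$ be the maximum of $(|f'-\hat f'|/(\lambda\sigma')-u)_+$ over them, or $0$ if $K_c=0$. By Cauchy--Schwarz, $|f-f^\circ|\le\lambda\sigma\|\xi\|_2$. Since $(v-u)^2\le v^2-u^2$ for $v\ge u$, the induction hypothesis gives
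\[
\E[e^{\xi_c^2}\mid Y_0]\le1+2K_ce^{-u^2}=1+K_c/K.
\]
The $\xi_c$ are independent given $X$ and $Y_0$. Jensen's inequality and~\eqref{eq:bl}, with $F_c=\E[e^{\xi_c^2}\mid X_c,Y_0]$, now give $\E e^{\|\xi\|_2^2/2}\le e^{1/2}$. Thus $\|f-f^\circ\|_{\psi_2}=O(\lambda\sigma)$. The triangle inequality completes the induction if $C$ is large enough.
\end{proof}

\section{Proof of the Compression Theorem}\label{sec:comp}

\subsection{The Summaries}

For each round $i=0,1,\dots$ and each block $S$, we define a \emph{summary} $Z_S^i$ and a table $U_S^i$ that it determines. Let $x^i_e$ be $(w_e-w^0_e)/M^i$ rounded toward zero. It is a function of $x_e^{i-1}$ for $i\ge1$. It determines $\hat w_e=w^0_e+M^i(x^i_e+1)$, which lies in $[w_e,w_e+2M^i]$.

For a block of stage $0$, the summary $Z^i_S$ consists of $x^i_e$ for all edges $e$ incident to $S$. For a block of positive stage, it contains the round-$i$ summaries of its \emph{sub-blocks}, that is, the blocks of the previous stage inside $S$. In round $0$ it contains nothing else. Since the weights are integers, $Z^0_S$ determines $d_S$, and we put $U_S^0(a,b,m)=d_S(a,b)$. For $i\ge1$ and stage $0$, let $U^i_S(a,b,m)$ be the distance in $G[S]$ under $\hat w$.

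Now let $i\ge1$, and let $S$ have stage $h\ge1$. Write $\alpha'=\alpha_{i,h-1}$. Condition on the summaries $Z^i_g$ of the sub-blocks $g$ of $S$. They determine the following objects.
\begin{itemize}
\item Let $\hU$ be the shortest path metric on $S$ generated by the edges of $G[S]$ with lengths $\hat w_e$, by shortcuts $(y,y')$ of length $2k(\rho_S(y,y')+\tau)$, and by shortcuts of length $U^i_g(y,y',m')$ for all sub-blocks $g$ and labels $m'$.
\item For $y,y'\in g$ and a label $m'$, let $t_g(y,y',m')$ be the previous estimate $U_g^{i-1}(y,y',m')$, clipped to the interval $[U^i_g(y,y',m')-\alpha'(m'),\,U^i_g(y,y',m')]$. This is a basic term of scale $\alpha'(m')$ in the variable $X_g=Z_g^{i-1}$.
\end{itemize}

For each pair $a,b\in S$ and each label $m$, we build gates as follows. Sort the vertices $z$ in the component of $a$ by increasing $\hU(a,z)+\hU(z,b)$. Let $\Omega$ be the longest prefix with $\omega_{ph}(\Omega)\le m$. If $\Omega$ is nonempty, draw $\lceil20N\ln n\rceil$ vertices from it independently, with probabilities proportional to $\omega_{ph}$. These vertices, together with $a$ and $b$, are the \emph{pivots}. Let $\sigma^*$ be $2(144k)^p(\log n)^2\alpha'(m)$, rounded up to a power of two.

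The clusters inside $S$ at levels $ph,\dots,p(h-1)$ form a tree of height $p$, whose leaves are the sub-blocks. For each internal node $C$, pivots $y,y'\in C$, and power of two $\sigma\in[1,\sigma^*]$, we define a gate $f(C,y,y',\sigma)$ of scale $\sigma$. Its expressions are the sums along sequences of steps that lead from $y$ to $y'$ and obey the scale constraint. A step from $v$ to $v'$ contributes one of the following:
\begin{itemize}
\item the constant $\hU(v,v')$;
\item a basic term $t_g(v,v',m')$ with $g\subseteq C$;
\item a gate $f(C',v,v',\sigma')$ at a child $C'$ of $C$.
\end{itemize}
Consecutive constant steps can be merged by the triangle inequality, and all scales are at least $1$. So finitely many expressions suffice. The fan-in is at most the number of pairs of pivots times the number of scales, which is at most $N^3$.

Conditionally on the $Z^i_g$ and on all pivots, apply Lemma~\ref{lem:gates} once, to the gates of all triples $(a,b,m)$ together. Generate the resulting $Y$ from $(X_g)_g$ with fresh randomness. The summary $Z^i_S$ consists of the $Z^i_g$, the pivots and $Y$. For the root gate $f=f(S,a,b,\sigma^*)$ of the triple $(a,b,m)$, put
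\begin{equation}\label{eq:U}
U^i_S(a,b,m)=\min\big\{\hU(a,b),\ \hat f+\Lambda\alpha'(m)/4\big\}.
\end{equation}

\subsection{Information}

Let $T_i$ be the sum of $\TC((Z^i_g)_g)$ over all blocks $S$ of positive stage, where $g$ ranges over the sub-blocks of $S$. Let $b_i$ be the sum of $H(Z^i_S)$ over the blocks of stage $0$. At most $R/M^i$ of the $x^i_e$ are nonzero, and $H(x_e^i)=O(\Pr[x^i_e\ne0]\log n+n^{-2})$. Each edge is incident to at most two blocks of stage $0$. Hence $b_i=O(2^{-i}R\log n+1)$.

By construction, $Z^i_g$ is generated from $Z^{i-1}_g$, with independent randomness for disjoint blocks. Given the $Z^i_g$, the pivots carry no further information. So Lemma~\ref{lem:gates} and~\eqref{eq:tc} give, for $i\ge1$,
\[
I(Z^i_S;w)\le\sum_gI(Z^i_g;w)-\TC((Z^i_g)_g)+3B^2\Big(\TC((Z^{i-1}_g)_g)-\TC((Z^i_g)_g)\Big).
\]
In round $0$ the same holds without the last term. Summing over all blocks, we obtain $T_0\le b_0$ and
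\begin{equation}\label{eq:decay}
I(Z^i_V;w)+T_i\le b_i+3B^2(T_{i-1}-T_i).
\end{equation}
Mutual information is nonnegative, so $T_i\le(3B^2T_{i-1}+b_i)/(3B^2+1)$. It follows that $T_i=O(e^{-i/(4B^2)}R\log n+1)$. Substituting this in~\eqref{eq:decay} proves the information bound of Theorem~\ref{thm:comp} for $Z=Z^i_V$.

\subsection{Accuracy}

The tables of round $0$ are exact. The tables of stage $0$ are correct, because a shortest path of a narrow pair there has at most $8k\Delta_0$ edges.

Fix $i\ge1$ and a block $S$ of stage $h\ge1$. We show that, outside an event of probability $n^{-5}$, the table $U^i_S$ is $i$-correct whenever every sub-block $g$ has an $i$-correct table $U^i_g$ and an $(i-1)$-correct table $U_g^{i-1}$. A union bound over rounds and blocks then finishes the proof.

We have $k=O((\log\log n)^2)$, $\log N=O((\log\log n)^3)$ and $p=\Theta(\log\log n)$. So for each triple $(a,b,m)$, Lemma~\ref{lem:gates} gives $\|f-\hat f\|_{\psi_2}\le\Lambda\alpha'(m)/\log n$. With probability $1-n^{-10}$, therefore,
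\begin{equation}\label{eq:est}
|f-\hat f|\le\Lambda\alpha'(m)/4 .
\end{equation}
Assume~\eqref{eq:est} and the correctness of the tables of the sub-blocks. Every constant step and every basic term is at least the $d_S$-distance between its endpoints. The same then holds for every gate, so $U^i_S(a,b,m)\ge d_S(a,b)$. An $(i,m')$-narrow pair is also $(i-1,m')$-narrow, and hence
\begin{equation}\label{eq:basic}
t_g(y,y',m')\le d_g(y,y')+\alpha'(m')/M\qquad\text{if $y,y'$ is $(i,m')$-narrow in $g$.}
\end{equation}

For the upper bound, let $a,b$ be $(i,m)$-narrow in $S$. Let $P$ be a shortest $a$--$b$ path in $G[S]$, of length $d$. Let $\theta=\min\{M\Lambda\alpha'(m),\kappa_hd\}$ and $\cC=\cC_S(a,b;\theta)$, so that $\omega_{ph}(\cC)\le m$. If $m\le N$ or $d\le8k\Delta_0$, then $P$ has at most $\max\{N,8k\Delta_0\}$ edges, and $\hU(a,b)\le\hat w(P)$ is accurate enough. So assume that $m>N$ and $d>8k\Delta_0$. By~\eqref{eq:U} and~\eqref{eq:est}, it suffices to show that
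\begin{equation}\label{eq:goal}
f\le d+3\alpha'(m).
\end{equation}

\paragraph{Pieces and Their Labels.}
A \emph{run} of level $j$ is a maximal subpath of $P$ inside one cluster of level $j$. Let $j_0=p(h-1)$. We call the runs of level $j_0$ \emph{pieces}. Piece $\ell$ goes from $a_\ell$ to $b_\ell$ inside a sub-block $g_\ell$ and has length $r_\ell\le4k\Delta_{j_0}$. Define
\[
R_\ell=\{z\in\cC\cap g_\ell:\ d_S(a_\ell,z)\le61k\,r_\ell\}.
\]
Let $m_\ell$ be $\omega_{j_0}(R_\ell)$ rounded up to a power of two. Since $a_\ell\in R_\ell\subseteq\cC$, we have $1\le m_\ell\le m$.

\begin{claim}\label{cl:narrow}
If $z\in\cC_{g_\ell}(a_\ell,b_\ell;\min\{M\alpha'(m),r_\ell/L\})$, then the pairs $a_\ell,z$ and $z,b_\ell$ are $(i,m_\ell)$-narrow in $g_\ell$. In particular, so is the pair $a_\ell,b_\ell$.
\end{claim}

\begin{proof}
Both distances are at most $(1+1/L)r_\ell\le8k\Delta_{j_0}$. Let $y$ lie in the corridor that defines narrowness for either pair. Slacks add, and $1/L+\kappa_{h-1}(1+1/L)\le\kappa_h$. Hence
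\[
y\in\cC_{g_\ell}\big(a_\ell,b_\ell;\min\{2M\alpha'(m),\kappa_hr_\ell\}\big).
\]
It follows that $y\in\cC$ and $d_S(a_\ell,y)\le(1+\kappa_h)r_\ell$. So $y\in R_\ell$.
\end{proof}

For a subpath $Q$ made of whole pieces, let $\mu_j(Q)$ be the sum of $\omega_j(R_\ell)$ over its pieces.

\begin{claim}\label{cl:holder}
Let $j_0\le j<ph$ and let $Q$ be a run of level $j+1$. Let $Q'$ range over the runs of level $j$ in $Q$. Then, for every cluster $C'$ of level $j$,
\[
\sum_{Q'\subseteq C'}\mu_j(Q')^q\le24k\Big(\sum_{Q'\subseteq C'}\mu_{j+1}(Q')\Big)^q,
\qquad\text{and}\qquad
\sum_{Q'}\mu_j(Q')^q\le24k\sqrt B\,\mu_{j+1}(Q)^q .
\]
Moreover, $\mu_{ph}(P)\le m\log^2n$.
\end{claim}

\begin{proof}
Let $\lambda(Q')=1$ for the last run in $Q$. For any other run, let $r\ge1$ be the length of $Q'$ together with the next edge of $P$, and let $\lambda(Q')=\min\{1,r/\Delta_j\}$. That edge leaves the cell of $Q'$. For each piece $\ell$ of $Q'$, the far endpoint of the edge is within distance $62kr$ of every $z\in R_\ell$. By~\eqref{eq:fit}, we get $\pad_j(z)\le62k\lambda(Q')\Delta_j$, and this is trivial for the last run. Therefore
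\[
\mu_j(Q')^q\le(62k\lambda(Q'))^{1-q}\,\mu_{j+1}(Q')^q .
\]
The part of $P$ between two visits to $C'$ has length at most $4k\Delta_j$. So $\lambda$ sums to at most $4k+1$ over the runs in $C'$. The run $Q$ has length at most $8kB\Delta_j$, so $\lambda$ sums to at most $8kB+1$ over all runs in $Q$. Both inequalities follow from H\"older's inequality and $1-q\le1/2$.

For the last statement, fix $z$ and $r\ge1$. The pieces with $r_\ell\in[r,2r)$ and $z\in R_\ell$ start within distance $O(kr)$ of each other along the shortest path $P$. So there are $O(k)$ of them. A piece of length $0$ has $R_\ell=\{a_\ell\}$. Thus each $z\in\cC$ lies in $O(k\log n)\le\log^2n$ of the sets $R_\ell$.
\end{proof}

Iterating the second inequality of Claim~\ref{cl:holder} gives
\begin{equation}\label{eq:sum}
\sum_\ell m_\ell^q\le2(24k\sqrt B)^p(\log n)^2m^q\le Mm^q,
\qquad\text{and hence}\qquad
\sum_\ell\alpha'(m_\ell)\le M\alpha'(m).
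\end{equation}

\paragraph{Finding Pivots.}
Let $\bar m=m/N$ and $\bar\theta=M\alpha'(\bar m)$. Call piece $\ell$ \emph{thick} if $m_\ell>\bar m$, $r_\ell>L\bar\theta$, and the pair $a_\ell,b_\ell$ is not $(i,\bar m)$-narrow in $g_\ell$. For a thick piece, the set $\cC_\ell=\cC_{g_\ell}(a_\ell,b_\ell;\bar\theta)$ has $\omega_{ph}(\cC_\ell)\ge\omega_{j_0}(\cC_\ell)>m/N$, and Claim~\ref{cl:narrow} applies to each of its vertices.

We claim that $\cC_\ell\subseteq\Omega$. Let $z\in\cC_\ell$. Follow $P$ with a detour through $z$, using the table $U^i$ on the pieces and $\hat w$ on the edges between them. Each such edge has error at most $2M^i\le\alpha'(1)$. By Claim~\ref{cl:narrow} and~\eqref{eq:sum},
\[
\hU(a,z)+\hU(z,b)\le d+\bar\theta+3M\alpha'(m)\le d+M\Lambda\alpha'(m).
\]
Since $\bar\theta\le d$, the shortcuts given by $\rho_S$ bound the same sum by $4kd+8k\tau\le d+\kappa_hd$. So the sum is at most $d+\theta$. Every vertex with this property lies in $\cC$, because $\hU\ge d_S$. These vertices form a prefix of the sorted order with mass at most $m$, so they lie in $\Omega$, as claimed.

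Each random pivot thus falls in $\cC_\ell$ with probability at least $1/N$. Given the $Z_g^i$, the pivots are independent of $w$ and of the earlier summaries. So with probability $1-n^{-19}$, every thick piece has a pivot $z_\ell\in\cC_\ell$. We assume that this happens.

\paragraph{A Short Sequence of Steps.}
Replace each thick piece by the two steps $t_{g_\ell}(a_\ell,z_\ell,m_\ell)$ and $t_{g_\ell}(z_\ell,b_\ell,m_\ell)$. Cover the rest of $P$ by constant steps. We bound the excess of the resulting sum over $d$, charging each edge between two pieces to the earlier piece.
\begin{itemize}
\item By~\eqref{eq:basic} and~\eqref{eq:sum}, the basic terms exceed their distances by at most $2\alpha'(m)$ in total.
\item A piece with $m_\ell\le\bar m$ contributes at most $2\alpha'(m_\ell)\le2N^{-\eta}(m_\ell/m)^q\alpha'(m)$. By~\eqref{eq:sum}, these pieces contribute at most $2MN^{-\eta}\alpha'(m)$.
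\item By~\eqref{eq:sum}, at most $MN^q$ pieces have $m_\ell>\bar m$. If such a piece is thick, its detour adds at most $\bar\theta$. If it is $(i,\bar m)$-narrow, $\hU$ errs on it by at most $\bar\theta$. Otherwise $r_\ell\le L\bar\theta$, and $\hU$ errs by at most $2kr_\ell+4k\tau$. Together with the next edge, each piece contributes at most $4kL\bar\theta$. The total is at most $4kLM^2N^{-\eta}\alpha'(m)$.
\end{itemize}
Since $N^\eta\ge M^3$, the sum of all the steps is at most $d+3\alpha'(m)$.

\paragraph{The Sequence Obeys the Scale Constraints.}
For a run $Q$ of level $j$, let
\[
\sigma(Q)=2(144k)^{j-j_0}\,\big(\mu_j(Q)/m\big)^q\,\alpha'(m).
\]
Then $\sigma(Q)\le\sigma^*$, and every basic term that we used inside $Q$ has scale at most $\sigma(Q)$.

Let $Q$ be a run of level greater than $j_0$ that contains a thick piece. Let $C$ be its cluster, and let $y,y'$ be the first and last of the pivots $z_\ell$ of its thick pieces. We show by induction on the level that $f(C,y,y',\sigma)$ is at most the sum of our steps from $y$ to $y'$, for every admissible $\sigma\ge\sigma(Q)$.

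Consider a run $Q'$ one level lower, inside $Q$, that contains a thick piece. Replace the steps between its first and last pivots, if there are any, by the gate whose scale is $\sigma(Q')$ rounded up to a power of two. By induction this does not increase the sum. The run $Q'$ now contributes at most one gate and two basic terms, of total scale at most $4\sigma(Q')$. By Claim~\ref{cl:holder} and $2q\ge1$, the vector of total scales per child of $C$ has $\|\cdot\|_B$-norm at most
\[
\frac{4\sqrt2\cdot24k}{144k}\,\sigma(Q)\le\sigma(Q).
\]
So the expression is allowed, which completes the induction.

The same replacement for $Q=P$, keeping also the steps before the first pivot and after the last, gives an allowed expression for the root gate $f$. If there is no thick piece, the expression is a constant. This proves~\eqref{eq:goal}.

There are $O(n^2\log n)$ triples $(a,b,m)$, so the excluded events have total probability at most $n^{-5}$. This completes the proof of Theorem~\ref{thm:comp}. \qed

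\section{Lower Bound}\label{sec:lb}

Nothing in this section is new. We combine the reduction of~\cite{GKMN22} with a layered path system as in~\cite{BDG24}, in the bit-reversal form used in~\cite{TE26}, and keep track of the weights.

We use two facts about a $0/1$ matrix $\bA$ with $n_1\le n$ rows, $n_2\le n$ columns and singular values $\sigma_j$. First, its hereditary discrepancy satisfies $\herdisc(\bA)=\Omega\big(\sum_j\sigma_j/(\sqrt{n_1n_2}\log n)\big)$~\cite{MNT20}. Second, for small constants $\eps,\delta$, any $(\eps,\delta)$-DP algorithm that estimates $\bA z$ for $z\in\{0,1\}^{n_2}$ with success probability $2/3$ has $\ell_\infty$-error $\Omega(\herdisc(\bA)/\log n)$~\cite{MN12}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $t$ be the largest power of two with $4t(t+1)\le n$. Consider the points $(i,y)$ with $0\le i\le t$ and $1\le y\le2t$. Represent each point $v$ by an edge of weight $1+z_v$ between an entry vertex and an exit vertex. For $i<t$, join the exit of $(i,y)$ to the entry of $(i+1,y)$ with weight $4t^3$. Also join it to the entry of $(i+1,y+1)$, if that point exists, with weight $4t^3+(t+2)\operatorname{rev}(i)$. Here $\operatorname{rev}$ reverses the $\log t$ binary digits of $i$. Add pendant edges of weight $1$ to reach $n$ vertices. All weights lie in $\{1,\dots,n^2\}$.

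For $1\le y\le t$ and $0\le r<t$, consider the shortest path from the entry of $(0,y)$ to the exit of $(t,y+r)$. A backward step is too expensive, and the private bits change any forward path by at most $t+1$. So for every $z$, this path rises exactly at the steps with $\operatorname{rev}(i)<r$. Its length is a public number plus a coordinate of $\bA z$, where $\bA$ is the incidence matrix of these $t^2$ paths and the points.

We have $\sum_j\sigma_j^2=t^2(t+1)$. Take two paths whose values of $r$ differ by $u\ge1$. An interval of $u$ integers contains a dyadic interval of length at least $u/4$, and its preimage under $\operatorname{rev}$ is a residue class with modulus at most $4t/u$. The difference in height of the two paths is monotone and changes at each step in this class. So they share at most $4t/u$ points. Paths with equal $r$ are disjoint, so a fixed path shares at most $t+1$ points in total with all paths that have a given $r$. The sum of the squared intersection sizes is therefore $\sum_j\sigma_j^4=O(t^4\log t)$.

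H\"older's inequality gives $\sum_j\sigma_j\ge(\sum_j\sigma_j^2)^{3/2}/(\sum_j\sigma_j^4)^{1/2}=\tilde\Omega(t^{5/2})$. The two facts now give error $\tilde\Omega(\sqrt t)=\tilde\Omega(n^{1/4})$.
\end{proof}

\section{Discussion and Open Questions}

For positive integer weights of polynomial size and small constant privacy parameters, the optimal error of $(\eps,\delta)$-DP APSD on undirected graphs is $n^{1/4+o(1)}$. In this setting, the limit of the linear query method identified in~\cite{GKMN22} is the true answer up to a factor $n^{o(1)}$.

The question remains open for arbitrary real weights. By scaling, weights of inverse polynomial precision correspond to integer weights with inverse polynomial $\eps$. Our proof loses a factor $M^{O(B^2)}$ in accuracy each time it halves the information, so it cannot afford $\Theta(\log n)$ halvings. We also use positivity, to bound the number of edges and runs of a path by its length.

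It would be interesting to achieve Theorem~\ref{thm:apx} in polynomial time. Finally, under $\eps$-DP the optimal exponent for our weights lies between $1/4$ and $1/3$. The bottleneck in our algorithm is the composition over the hubs, since its other steps are already $\eps$-DP.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Let $T=\lceil\log n^{c_0+2}\rceil$, $\xi=1/(100T)$ and $R_i=2^ib\log^6n/\eps$. The algorithm maintains a public estimate $y\in\mathbb R^r$ and a scale $\sigma\ge\sigma_0:=4(R_1+T\alpha)$. Define
\[
\Phi_j(v)=e^{|F_j(v)-y_j|/\sigma},\qquad\Phi(v)=\sum_j\Phi_j(v).
\]
We describe a \emph{pass} that reduces $\Phi(w)$. A pass has $T+1$ private steps, and there will be $O(\log^2n)$ passes. So each step may use a budget $\eps_0=\Theta(\eps/\log^3n)$. We give each step failure probability $n^{-11}$ and assume that none fails. If a step has no candidates, the algorithm stops and outputs $y$.

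\paragraph{One Pass.}
The function $\sigma\ln\Phi$ has sensitivity one. Since $\sigma\ge R_1$, the Laplace mechanism gives a number $\phi$ with $\Phi(w)\le\phi\le2\Phi(w)$. Let $\cK_0=\{v\in\cD:\Phi(v)\le\phi\}$. This is a public set that contains $w_0:=w$.

For $i=1,\dots,T$, we choose a public set $\cK_i\subseteq\cK_{i-1}$. A \emph{message} is a list of
\[
\ell_i=\big\lceil(3\eps R_i/\log^6n+b+1)/\xi\big\rceil=O(\eps R_i/\log^5n)
\]
equations of the form $F_j(v)=a$. It defines the set $\cK$ of those $v\in\cK_{i-1}$ that satisfy the equations. Call $v\in\cK$ \emph{isolated} if every $v'\in\cK\cap\Ball(v,3R_i)$ satisfies
\begin{equation}\label{eq:iso}
\sum_{j:\,|F_j(v')-F_j(v)|>\alpha}\Phi_j(v)\le\xi\phi .
\end{equation}

Every $v\in\cK_{i-1}$ is isolated for some message. To see this, sample $\ell_i$ indices with probabilities $\Phi_j(v)/\Phi(v)$, and list their values at $v$. Consider a set in the cover of $F(\cD\cap\Ball(v,3R_i))$ that contains $F(v')$ for some $v'$ violating~\eqref{eq:iso}. With probability at least $\xi$, a sampled index has $|F_j(v')-F_j(v)|>\alpha$. Its equation then excludes the whole set, since the set has diameter at most $\alpha$. By a union bound, all such sets are excluded with positive probability.

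Among the messages that have an isolated point, select one by the exponential mechanism, and let $\cK_i$ be its set. The score of a message is the $\ell_1$-distance from $w$ to its nearest isolated point, which has sensitivity one. There are $n^{O(\ell_i)}$ messages, so the selection error is $O(\ell_i\log n/\eps_0)\le R_i/2$. By induction, $\cK_{i-1}$ contains a point $w_{i-1}$ within distance $R_{i-1}=R_i/2$ of $w$, and this point is isolated for some message. Hence $\cK_i$ has an isolated point $w_i$ within distance $R_i$ of $w$.

Finally, let $w_{T+1}$ be the lexicographically first point of $\cK_T$. Move each $y_j$ by $\sigma/2$ in the direction of $F_j(w_{T+1})$.

\paragraph{Progress.}
For $1\le i\le T$ we have $w_{i+1}\in\cK_i\cap\Ball(w_i,3R_i)$. For $i=T$ this holds because $R_T$ exceeds the diameter of $\cW$. Call an index $j$ \emph{bad} if $|F_j(w_{i+1})-F_j(w_i)|>\alpha$ for some such $i$. At the first such $i$, we have $|F_j(w_i)-F_j(w)|\le R_1+T\alpha\le\sigma/4$. By~\eqref{eq:iso}, the bad indices contribute at most $e^{1/4}T\xi\phi\le0.03\,\Phi(w)$ to $\Phi(w)$. The update multiplies their terms by at most $e^{1/2}$.

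Every other index has $|F_j(w_{T+1})-F_j(w)|\le\sigma/4$. If $|F_j(w)-y_j|\ge\sigma$, the update multiplies its term by $e^{-1/2}$. Otherwise its new term is at most $e^{3/2}$. So a pass replaces $\Phi(w)$ by at most $0.7\,\Phi(w)+5r$.

Start with $y=0$ and $\sigma=\max\{\sigma_0,n^{c_0+1}\}$, so that $\Phi(w)\le20r$. While $\sigma\ge2\sigma_0$, halve $\sigma$. This at most squares $\Phi(w)$, and $O(\log n)$ passes restore $\Phi(w)\le20r$. There are $O(\log n)$ halvings. At the end, the error is at most $2\sigma_0\ln(20r)=(\alpha+b/\eps)\log^{O(1)}n$. Privacy holds for all inputs in $\cW$ by composition. \qed

\end{document}
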